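\documentclass[11pt]{llncs}

\usepackage{amsmath,amsfonts}
\newcommand{\one}{\mathbf{1}}

\title{The Isomorphism Criterion for Non-Identifiable Pedigrees:\\ Counterexamples and a Short Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle
\begin{abstract}
The main theorem of Kirkpatrick's \emph{Non-Identifiable Pedigrees and a Bayesian Solution} asserts that two pedigrees have the same likelihood on $T\ge2$ sites exactly when their maximally collapsed hidden Markov models are isomorphic. We show that this is false for every value of $T$, so it has no proof at full strength. Our counterexamples have two typed individuals and at most $16T^2$ edges.

~ ~ We give a short proof of a corrected equivalence that holds for all pedigrees: the collapsed models are isomorphic exactly when the likelihoods agree for sites arranged on arbitrary trees. The same argument gives an exact linear criterion for sites on a chromosome.

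~ ~ The original theorem can also be read as assuming equal likelihoods for all $T$ at once. We prove this weaker claim when one of the two pedigrees has a Markov emission partition, and we show that it fails for general hidden Markov models on the hypercube. We do not settle it for arbitrary pairs of pedigrees.
\end{abstract}

\let\thefootnote\relax\footnotetext{{\bf Keywords:} pedigree likelihood, identifiability, lumpable Markov chains.}

\section{Introduction}

\paragraph{Motivation.}
Genotypes cannot decide between two pedigrees that have the same likelihood function, so one would like a structural test for such ties. Kirkpatrick~\cite[Theorem~1]{K} proposed one. Collapse the hidden states of each pedigree as far as possible, and look for a \emph{proper isomorphism}, a bijection of the collapsed states that preserves transitions and emissions. For a number of sites $T\ge2$, the claim is the following.

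\begin{quote}
$(C_T)$ \ Two non-isomorphic pedigrees have a proper isomorphism if and only if their likelihoods on $T$ sites agree for all genotypes and all recombination rates.
\end{quote}

Section~4 of~\cite{K} uses the theorem in this form, inferring identifiability for each $T\ge2$ from the absence of a proper isomorphism. We write $(C_\infty)$ for the weaker claim in which the likelihoods are required to agree for every $T$.

A proper isomorphism does force equal likelihoods. The argument for the converse in~\cite{K} appeals to the uniqueness of the collapsed state space. That uniqueness holds among the partitions of one pedigree's hidden states. It does not compare two different models that generate the same data.

Ties between pedigrees have a long history. Pinto et al.~\cite{Pinto} treated unlinked sites, and Donnelly~\cite{Donnelly} found cousin relationships that remain tied under linkage. Thompson~\cite{Thompson} and Vigeland~\cite{Vigeland} studied identity by descent at a small number of linked sites. Thatte~\cite{Thatte} obtained partial identifiability results in a model with mutation. The collapsed state space comes from Browning and Browning~\cite{BB} and Kirkpatrick and Kirkpatrick~\cite{KK}. We know of no earlier refutation of $(C_T)$.

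In this paper we show that $(C_T)$ is false for every $T$ (Theorem~\ref{thm:false}). The construction adapts Prouhet's doubling method for equal power sums~\cite{Prouhet}. We also find the correct equivalent of each side of the claim. Proper isomorphism corresponds to equal likelihoods on trees of sites (Theorem~\ref{thm:tree}). Equal likelihoods on all chromosomes correspond to a linear isomorphism (Theorem~\ref{thm:linear}). For $(C_\infty)$ we prove only a special case (Corollary~\ref{cor:markov}).

The ideas behind the two equivalences are known in other settings. Dvo\v{r}\'ak~\cite{Dvorak} and Dell, Grohe and Rattan~\cite{DGR} showed that homomorphism counts from trees characterize color refinement of graphs, and~\cite{DGR} shows that counts from paths are weaker. Our inner-product argument is of the kind used by Grohe, Rattan and Seppelt~\cite{GRS}. Theorem~\ref{thm:linear} is the classical linear theory of equivalent hidden Markov models~\cite{BK,Gilbert,Paz,IAK}, specialized to pedigrees. All proofs are given in full and use none of these results.

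\section{Background}

A \emph{pedigree} $P$ is a finite directed acyclic graph of individuals together with a named set $\chi$ of typed individuals. Each individual is either a \emph{founder}, with no parents, or has one father and one mother. Pedigrees being compared have the same $\chi$, and all sites are autosomal.

\paragraph{The Hidden Markov Model.}
Suppose that $P$ has $n$ edges. A hidden state $x\in\mathcal H_P=\{0,1\}^n$ records for each edge whether the parent transmitted its paternal allele ($0$) or its maternal allele ($1$). The state $X_1$ at the first site is uniform. Between sites $t$ and $t+1$, each bit flips independently with probability $\theta_t\in[0,\frac12]$. So the bits are independent stationary two-state chains, and the transition matrix is
\[
K_\theta(x,y)=\theta^{H(x,y)}(1-\theta)^{n-H(x,y)},
\]
where $H$ is Hamming distance. Write $\mu(f)$ for the mean of a function $f$ on $\mathcal H_P$. The matrix $K_\theta$ is symmetric, $K_0$ is the identity, and $K_{1/2}f=\mu(f)\one$.

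Founder alleles are drawn independently, at every site, from a fixed distribution on a finite set with at least two alleles of positive frequency. We observe the unordered genotypes $G_t$ of the individuals in $\chi$. The emission probabilities $e_g(x)=Pr[G_t=g\mid X_t=x]$ satisfy $\sum_g e_g=\one$.

The same model makes sense when the sites are the nodes of a finite rooted tree with a rate on each edge. The root state is uniform, each child's state is drawn from its parent's by $K_\theta$, and every node emits genotypes. A \emph{data tree} is such a tree with the genotypes specified at every node. Let $L(x)$ be the probability of these data given the root state $x$. Then
\begin{equation}\label{eq:rec}
L=e_g\prod_i K_{\theta_i}L_i ,
\end{equation}
where $g$ is the datum at the root and the $L_i$ belong to the subtrees at its children. The \emph{likelihood} is $\mu(L)$. A chromosome with $T$ sites is a path rooted at one end, and there $\mu(L)$ is the usual $Pr[G\mid P,\theta]$. We write $L^P$ when the pedigree needs naming.

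\paragraph{The Maximum Ensemble Partition.}
A partition of $\mathcal H_P$ has the \emph{emission property} if every $e_g$ is constant on its blocks. It has the \emph{Markov property} if $K_\theta\one_W$ is constant on its blocks for every block $W$ and every $\theta$. The value of $K_\theta\one_{W'}$ on $W$ is then the transition probability from $W$ to $W'$. The \emph{maximum ensemble partition} $m(P)$ is the coarsest partition with both properties. The next lemma describes it and also shows that it exists.

\begin{lemma}\label{lem:span}
The span $A(P)$ of the functions $L^P$ over all data trees is the algebra of functions constant on the blocks of $m(P)$.
\end{lemma}
\begin{proof}
The span contains every $e_g$, and hence $\one$. It is closed under $K_\theta$ and under products, because
\begin{equation}\label{eq:closure}
K_\theta L=\sum_g e_g\,K_\theta L,\qquad LL'=\sum_g e_g\,(K_0L)(K_0L'),
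\end{equation}
and each summand has the form~\eqref{eq:rec}. An algebra of real functions on a finite set that contains $\one$ consists of the functions constant on the blocks of some partition. A partition has the two properties exactly when its algebra contains every $e_g$ and is closed under every $K_\theta$. By~\eqref{eq:rec}, $A(P)$ is the smallest such algebra, so its partition is the coarsest.\qed
\end{proof}

\section{Methods}

Following~\cite{K}, a \emph{proper isomorphism} is a bijection $\psi:m(P)\to m(Q)$ that preserves the emission probabilities and, for every $\theta$, the transition probabilities. We first determine what such a map means for likelihoods.

\begin{theorem}\label{thm:tree}
Pedigrees $P$ and $Q$ have a proper isomorphism if and only if they give the same likelihood to every data tree.
\end{theorem}
\begin{proof}
($\Rightarrow$) By induction on~\eqref{eq:rec}, the value of $L^P$ on a block $W$ equals the value of $L^Q$ on $\psi(W)$. These two blocks have the same mass, since the mass of a block is the transition probability into it at $\theta=\frac12$. Hence $\mu(L^P)=\mu(L^Q)$.

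($\Leftarrow$) By~\eqref{eq:closure}, each inner product $\mu(LL')$ is a sum of likelihoods, so it is the same for $P$ and $Q$. Thus $\sum_i c_iL_i^P$ and $\sum_i c_iL_i^Q$ always have the same norm, and $L^P\mapsto L^Q$ extends to a well-defined linear bijection $U:A(P)\to A(Q)$. It sends $e_g^P$ to $e_g^Q$. By~\eqref{eq:closure}, it preserves products and commutes with $K_\theta$.

By Lemma~\ref{lem:span}, the block indicators are the minimal non-zero idempotents of the two algebras. Therefore $U\one_W=\one_{\psi(W)}$ for a bijection $\psi:m(P)\to m(Q)$. The functions $e_g\one_W$ and $\one_WK_\theta\one_{W'}$ are multiples of $\one_W$, and their coefficients are the emission and transition probabilities. Applying $U$ shows that $\psi$ preserves these coefficients.\qed
\end{proof}

Paths are trees, so this proves the forward implication of $(C_T)$ and of $(C_\infty)$. The reverse implication of $(C_T)$ fails.

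\begin{theorem}\label{thm:false}
For every $k\ge1$ there are non-isomorphic pedigrees $P_k$ and $Q_k$, each with two typed individuals and $4^{k+1}$ edges, such that:
\begin{enumerate}
\item on fewer than $2^k$ sites, their likelihoods agree for all $G$ and $\theta$;
\item on $2^k$ sites, their likelihoods differ for some $G$ whenever all $\theta_t\in(0,\frac12)$;
\item they have no proper isomorphism.
\end{enumerate}
This holds for every choice of allele frequencies.
\end{theorem}

The proof is in the next section. Taking the least $k$ with $2^k>T$ gives the following.

\begin{corollary}
For every $T\ge2$, the claim $(C_T)$ fails for a pair of pedigrees with at most $16T^2$ edges each.
\end{corollary}

\section{Examples}

\paragraph{Pedigrees That Agree on a Prescribed Number of Sites.}
For a binary word $w$ of length $2^d$, define a pedigree $P(w)$ with $\chi=\{a,b\}$ as follows. Individual $a$ is a male founder. Individual $b$ has a new founder as father and has mother $r$. For $d$ generations above $r$, all ancestors of $r$ are distinct, so they form a complete binary tree. Label its $2^d$ oldest members by the letters of $w$, listing the paternal side first at every branching. (If $d=0$, the only labeled individual is $r$.) Each labeled individual has a new founder as mother. Its father is $a$ if the letter is $1$, and a new founder if the letter is $0$. This pedigree has $2^{d+1}$ non-founders and so $2^{d+2}$ edges.

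Define words by concatenation,
\[
u_0=1,\qquad v_0=0,\qquad u_{k+1}=u_ku_kv_kv_k,\qquad v_{k+1}=u_kv_ku_kv_k,
\]
and set $P_k=P(u_k)$ and $Q_k=P(v_k)$.

Let $Z_t=1$ if the maternal allele of $b$ at site $t$ descends from $a$, and let $Z_t=0$ otherwise. For a set $S$ of sites, put
\[
M_w(S)=Pr[Z_t=1\text{ for all }t\in S\mid P(w),\theta],\qquad D_k=M_{u_k}-M_{v_k}.
\]

\begin{lemma}\label{lem:double}
If $|S|<2^k$, then $D_k(S)=0$. If $|S|=2^k$ and all $\theta_t\in(0,\frac12)$, then $D_k(S)>0$.
\end{lemma}
\begin{proof}
We have $D_0(\emptyset)=0$ and $D_0(\{t\})=\frac12$. Assume the lemma for $k$, and consider $P_{k+1}$ and $Q_{k+1}$.

At each site, the maternal lineage of $b$ passes through one of the four grandparents of $r$. The choice is made by three bits, on the edge from $r$ to $b$ and on the two edges into $r$. This splits $S$ into random sets $S_1,\dots,S_4$. Their joint law is unchanged by exchanging $S_1$ with $S_2$, or $S_3$ with $S_4$, or $(S_1,S_2)$ with $(S_3,S_4)$.

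Whether the lineage goes on to $a$ is decided by four further disjoint sets of bits, one for each quarter of the word. So, with $C=(M_{u_k}+M_{v_k})/2$, both $M_{u_{k+1}}(S)$ and $M_{v_{k+1}}(S)$ have the form
\[
\mathbb E\prod_{i=1}^4\Big(C(S_i)+\tfrac12\varepsilon_iD_k(S_i)\Big)
=\sum_{J\subseteq\{1,2,3,4\}}\tau_J\prod_{i\in J}\varepsilon_i .
\]
The signs are $\varepsilon=(+,+,-,-)$ and $\varepsilon=(+,-,+,-)$ respectively, and the coefficients $\tau_J$ do not depend on $\varepsilon$.

By induction, $\tau_J=0$ when $|S|<|J|\,2^k$. By symmetry, the four coefficients with $|J|=1$ are equal, so their terms cancel. If $|S|<2^{k+1}$, only $\tau_\emptyset$ remains, and $D_{k+1}(S)=0$.

Now let $|S|=2^{k+1}$, so that pairs also contribute. Symmetry gives $\tau_{12}=\tau_{34}$ and $\tau_{13}=\tau_{14}=\tau_{23}=\tau_{24}$. Hence
\[
D_{k+1}(S)=(2\tau_{12}-4\tau_{13})-(-2\tau_{12})=4(\tau_{12}-\tau_{13}).
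\]
An outcome contributes to $\tau_{ij}$ only if $(S_i,S_j)$ is a split $(R,R')$ of $S$ into two halves of size $2^k$. The other two factors are then $C(\emptyset)=1$.

Let $h(R)$ be the probability that a single bit is $0$ throughout $R$. Let $c(R,R')>0$ be the probability that it is $0$ on $R$ and $1$ on $R'$. The event $(S_1,S_2)=(R,R')$ has probability $h(S)\,c(R,R')$, and the event $(S_1,S_3)=(R,R')$ has probability $c(R,R')\,h(R)\,h(R')$. Therefore
\begin{equation}\label{eq:diff}
D_{k+1}(S)=\sum_{(R,R')}D_k(R)\,D_k(R')\,c(R,R')\,\big[h(S)-h(R)h(R')\big].
\end{equation}

It remains to see that the bracket is positive. The probability $h(S)$ is a product with one factor for each $t\in S$. The factor is $\frac12$ for the first site, and it is $\frac12+\frac12\prod_{s\le i<t}(1-2\theta_i)$ when $t$ has predecessor $s$ in $S$. Splitting $S$ can only move a predecessor back or remove it, so no factor increases. One site loses its predecessor, and its factor strictly decreases.\qed
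\end{proof}

\begin{proof}[of Theorem~\ref{thm:false}]
If $Z_t=0$, the four alleles of $a$ and $b$ descend from distinct founder alleles. If $Z_t=1$, the only change is that the maternal allele of $b$ copies an allele of $a$. It does not matter which one, because genotypes are unordered. So the emission depends only on $Z_t$, in the same way for both pedigrees.

By inclusion--exclusion, the numbers $M_w(S)$ determine the law of $(Z_1,\dots,Z_T)$. Part~1 now follows from Lemma~\ref{lem:double}.

For part~2, take $T=2^k$ and an allele of frequency $p\in(0,1)$. Let $G$ say that $a$ and $b$ are both homozygous for this allele at every site. The likelihood is
\[
\mathbb E\prod_{t=1}^{T}\big(p^4+p^3(1-p)Z_t\big).
\]
Expand the product. By Lemma~\ref{lem:double}, the two likelihoods differ by
\[
\big(p^3(1-p)\big)^{T}D_k(\{1,\dots,T\})>0 .
\]
Part~3 follows from part~2 and the forward implication of Theorem~\ref{thm:tree}.

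Finally, $a$ is the only individual with more than one child, and $b$ is the only one with none. A graph isomorphism would therefore fix both and would make all autosomal likelihoods equal, contrary to part~2.\qed
\end{proof}

For instance, $k=1$ gives the words $1100$ and $1010$, and~\eqref{eq:diff} gives $D_1(\{1,2\})=\theta_1(1-2\theta_1)/16$. The next pair of words,
\[
1100\,1100\,1010\,1010\qquad\text{and}\qquad 1100\,1010\,1100\,1010,
\]
gives pedigrees with $64$ edges that refute $(C_2)$ and $(C_3)$.

\paragraph{Hypercube Models That Agree on Every Chromosome.}
The next example concerns $(C_\infty)$. We do not claim that it comes from pedigrees. In $\{0,1\}^4$, take
\[
B=\{1000,0100,0010,0001\},\qquad B'=\{0000,0110,1010,1100\}.
\]
These are the two classical embeddings of four points at mutual distance two~\cite{DL}. Fix two different emission distributions. For each set, form the model with transitions $K_\theta$ that uses the first distribution on the set and the second off it.

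The probability that the hidden state lies in the set at all of some given sites is a sum of products of transition probabilities between points of the set. These depend only on Hamming distances, so the sum is the same for $B$ and $B'$. By inclusion--exclusion, the two models have the same likelihood for every $T$, $G$ and $\theta$.

For $B'$, the partition by $(x_1\oplus x_2\oplus x_3,\,x_4)$ has the Markov and emission properties. So the maximum ensemble partition has at most four blocks. For $B$, the polynomial $K_\theta\one_B(x)$ determines the multiset of distances from $x$ to the points of $B$. For $x$ of weight $0,1,2,3,4$, these multisets are
\[
\{1,1,1,1\},\quad\{0,2,2,2\},\quad\{1,1,3,3\},\quad\{2,2,2,4\},\quad\{3,3,3,3\}.
\]
So there are at least five blocks, and no proper isomorphism exists.

Any proof of $(C_\infty)$ must therefore use some special feature of pedigree emissions, which the argument in~\cite{K} does not do. Indistinguishable labelings of the hypercube were found earlier by Gross and Grupel~\cite{GG}. The point of the present pair is that the collapsed models differ too.

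\section{A Potential Solution}

A test for ties on chromosomes should not ask that products be preserved. Let $V(P)\subseteq A(P)$ be the span of the functions $L^P$ over paths only. It contains $\one$. It is closed under $K_\theta$ by~\eqref{eq:closure}, and under multiplication by $e_g$ because $e_gL=e_gK_0L$.

\begin{theorem}\label{thm:linear}
For any pedigrees $P$ and $Q$, the following are equivalent.
\begin{enumerate}
\item The likelihoods agree for all $G$ and $\theta$ on some number of sites $T\ge|m(P)|+|m(Q)|$.
\item The likelihoods agree for all $G$ and $\theta$ on every number of sites.
\item There is a linear bijection $U:V(P)\to V(Q)$ with $U\one=\one$ that commutes with every $K_\theta$ and with multiplication by every $e_g$.
\end{enumerate}
\end{theorem}

The \emph{emission partition} groups together the hidden states that have the same emission distribution. When it needs no further refinement for one of the two pedigrees, the original criterion is recovered.

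\begin{corollary}\label{cor:markov}
Suppose that the emission partition of $P$ has the Markov property, and let $Q$ be any pedigree. Then the conditions of Theorem~\ref{thm:linear} hold if and only if $P$ and $Q$ have a proper isomorphism.
\end{corollary}

Both statements are proved in the Appendix. The corollary applies, for example, when $P$ is the grandparent--grandchild or the half-sibling pedigree. There the emission class is given by one bit, or by the sum of two bits modulo two.

\section{Discussion}

A proper isomorphism remains a valid certificate that two pedigrees cannot be told apart. Its absence does not make them distinguishable on two sites, or on any number of sites fixed in advance. For distinguishable pedigrees with $n$ edges, Theorem~\ref{thm:false} shows that $\sqrt n/2$ sites may be needed, and Theorem~\ref{thm:linear} shows that $2^{n+1}$ sites suffice.

We have neither proved nor refuted $(C_\infty)$ for arbitrary pedigrees. By Theorem~\ref{thm:tree}, it asks whether the likelihoods of a pedigree on paths determine its likelihoods on trees.

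\section*{Appendix}

\begin{proof}[of Theorem~\ref{thm:linear}]
($1\Rightarrow2$) Let $V_j$ be the span of the pairs $(L^P,L^Q)$ over paths with $j$ sites. It lies in $A(P)\times A(Q)$, which has dimension $N=|m(P)|+|m(Q)|$. Summing over the data at the last site shows that $V_j\subseteq V_{j+1}$. Also, $V_{j+1}$ is spanned by the images of $V_j$ under the maps $e_gK_\theta$. So once two consecutive spaces are equal, all later ones are equal too. Since $V_1\ne0$, every $V_j$ lies in $V_N\subseteq V_T$. By assumption the functional $(f,f')\mapsto\mu(f)-\mu(f')$ vanishes on $V_T$, so it vanishes on every $V_j$.

($2\Rightarrow3$) Let $L$ and $L'$ come from paths. Since $K_\theta$ is symmetric, $\mu(LL')$ is the likelihood of the path obtained by joining the two roots with an edge of rate $0$. It is therefore the same for $P$ and $Q$. As in Theorem~\ref{thm:tree}, $L^P\mapsto L^Q$ extends to a linear bijection $U$. The identities $\one=\sum_ge_g$, $K_\theta L=\sum_ge_gK_\theta L$ and $e_gL=e_gK_0L$ give the required properties.

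($3\Rightarrow2$) Induction on the length of the path gives $UL^P=L^Q$. Hence
\[
\mu(L^P)\one=UK_{1/2}L^P=K_{1/2}L^Q=\mu(L^Q)\one ,
\]
and the likelihoods agree.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:markov}]
A proper isomorphism gives condition~2 by Theorem~\ref{thm:tree}. Conversely, let $U$ be as in condition~3. The polynomials in the functions $e_g^P$ are exactly the functions constant on the emission classes. By hypothesis they make up all of $A(P)$. They also lie in $V(P)$, so $V(P)=A(P)$.

The map $U$ sends each polynomial in the $e_g^P$ to the same polynomial in the $e_g^Q$, so it preserves products. Its image $V(Q)$ is then an algebra that contains every $e_g^Q$ and is closed under every $K_\theta$. By~\eqref{eq:rec}, $V(Q)=A(Q)$. The last paragraph of the proof of Theorem~\ref{thm:tree} now turns $U$ into a proper isomorphism.\qed
\end{proof}

\end{document}
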